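# Instance-Optimal Best Arm Identification for Stochastic Rising Bandits without Prior Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Stochastic Rising Bandit (SRB), each of $K$ arms follows a noisy, non-decreasing, concave learning curve. Best Arm Identification (BAI) asks which curve is highest after $T$ pulls. We determine the complexity of this problem for every instance and every upper envelope on the reward increments. We then give a fixed-budget algorithm, R-RACE, that knows only $K$ and $T$. Suppose that some algorithm, given the noise level and an envelope that holds with a factor two to spare in time, certifies the best arm with $n$ pulls at error level $\delta\le 1/T$. Then R-RACE reaches the same error level once $T\gtrsim n\min\{K,\log T\}$. This factor is optimal, whereas the price of adaptation in stationary bandits is $\log K$. Without the slack in the envelope, the price rises to order $K$. When the envelope is known, a second algorithm, R-CERT, comes within a factor $2$ of the instance-wise optimum, up to a small shift in confidence. The constant $2$ cannot be reduced.

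## 1 Introduction

In fixed-budget BAI (Audibert et al., 2010), a learner distributes a given number of pulls among several arms and then recommends one. In an SRB (Metelli et al., 2022), each pull also improves the arm, with diminishing returns. The learner must therefore compare values that it cannot afford to observe.

Mussi et al. (2024) proposed two algorithms for this setting. R-SR ranks arms by their recent rewards. R-UCBE ranks them by linear extrapolation and needs an instance-dependent tuning parameter. Their lower bounds concern particular families with polynomially decaying increments. This leaves two basic questions open: how hard is a *given* instance, and how much does a learner lose by not knowing how its curves should be extrapolated?

**Motivating Example.** Consider choosing among models in training. Some are already good and have stopped improving, some improve quickly but will soon stall, and the best one improves steadily from behind. Ranking by current accuracy favors the first group, and linear extrapolation favors the second. An expert who knew how long progress can last would find the best model cheaply. We want to match every such expert without consulting any.

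**Original Contributions.**

- We introduce a complexity measure for arbitrary instances and arbitrary prior knowledge about the curves, with an explicit form for envelopes (Section 2).
- We design R-RACE, which competes with all admissible priors and all confidence levels at once, losing a factor $O(\min\{K,\log T\})$ in budget (Section 4).
- We design R-CERT, which attains the complexity within a factor $2$ when the envelope is known (Section 5).
- We prove a lower bound for every instance. We also show that both factors are optimal and that admissibility cannot be dropped (Section 6).

All proofs are in Appendix A.

## 2 Problem Formulation

**Stochastic Rising Bandits.** Let $K,T\ge2$ and $[n]=\{1,\dots,n\}$. A *curve* is a map $g:[T]\to[0,1]$ whose increments $\gamma_g(k)=g(k+1)-g(k)$ are non-negative and non-increasing. An SRB $\nu$ has curves $\mu_1,\dots,\mu_K$ with increments $\gamma_i$. The $k$-th pull of arm $i$ returns $X_i(k)=\mu_i(k)+\xi_i(k)$, where the noise is zero-mean and $\sigma^2$-subgaussian given the past. The SRB is *Gaussian* if the noise is i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

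**Learning Problem.** The optimal arm $\star$ maximizes $\mu_i(T)$ and is assumed unique in $\nu$. We write $\Delta_i=\mu_\star(T)-\mu_i(T)$. A fixed-budget algorithm makes at most $T$ pulls, and $e_T$ is the probability that it recommends an arm other than $\star$.

**Priors and Competitors.** A *prior* is a set $\mathcal F$ of curves. A non-increasing $\Gamma\ge0$ defines the *envelope class*
$$\mathcal C_\Gamma=\{g:\ \gamma_g(k)\le\Gamma(k)\text{ for all }k\}.$$
Taking $\Gamma\equiv0$ gives stationary bandits, $\Gamma\equiv1$ gives all SRBs, and $\Gamma(k)=ck^{-\beta}$ gives the polynomial class of Mussi et al. (2024).

An instance-wise comparison must exclude competitors that simply guess. A *certifying algorithm* pulls each arm at most $T$ times and may stop and name an arm. Its cost $\tau$ is its number of pulls. If it names no arm, it exhausts all arms, so $\tau=KT$. It is *$\delta$-correct on $\mathcal F$* if, on every Gaussian SRB with curves in $\mathcal F$, the probability of naming an arm that is not the unique optimum is at most $\delta$. It may depend on $\mathcal F$, $\sigma$ and $\delta$, and may be designed for one particular $\nu$.

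Throughout, $\delta\le1/2$, $\Phi$ is the standard normal distribution function, and
$$z=\Phi^{-1}(1-\delta),\qquad \kappa=13\sqrt{\log(KT)},\qquad W=\min\{K,12\log T\}.$$

**Complexity.** Let $\|x\|_n^2=\sum_{k\le n}x(k)^2$.

**Definition 2.1.** Let $r>0$. A vector $(n_i)\in\{0,\dots,T\}^K$ is an *$r$-certificate* for $(\nu,\mathcal F)$ if
$$\|g-\mu_\star\|_{n_\star}^2+\|h-\mu_i\|_{n_i}^2>r^2$$
for all $i\ne\star$ and all $g,h\in\mathcal F$ with $h(T)\ge g(T)$. The complexity $N_{\mathcal F}(\nu,r)$ is the least value of $\sum_i n_i$ over $r$-certificates, or $KT$ if there is none.

For envelope classes, certificates are described by the extrapolation
$$u_i^\Gamma(n,m,r)=\mu_i(n)+rm^{-1/2}+\sum_{j=n}^{T-1}\min\{\gamma_i(n)+rm^{-3/2},\,\Gamma(j)\}.$$

**Lemma 2.2 (Explicit form).**

(a) Let $(n_j)$ be an $r$-certificate for $(\nu,\mathcal F)$ with entries below $T$. Let $i\ne\star$ and $\mu_i,\mu_\star\in\mathcal C_\Gamma\subseteq\mathcal F$. Then $n_i,n_\star\ge1$ and
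$$u_i^\Gamma(n_i,n_i,r/4)<\mu_\star(n_\star)-\tfrac r4n_\star^{-1/2}.$$

(b) Let all curves of $\nu$ lie in $\mathcal C_\Gamma$, and let $n_i,m_i\ge1$ be integers with $n_i+3m_i\le T$. If
$$u_i^\Gamma(n_i,m_i,2r)<\mu_\star(n_\star)-rm_\star^{-1/2}\quad\text{for all }i\neq\star,$$
then $(n_i+3m_i)$ is an $r$-certificate for $(\nu,\mathcal C_\Gamma)$.

A very precise prior can reveal which arm is optimal (Theorem 6.3). We exclude this by asking for a factor two of slack in time.

**Definition 2.3.** A prior $\mathcal F$ is *admissible* for $\nu$ if it contains $\mathcal C_{\Gamma_i}$ for each $i\ne\star$, where
$$\Gamma_i(k)=\max\{\gamma_i(\lceil k/2\rceil),\ \gamma_\star(\lceil k/2\rceil)\}.$$

The following priors are admissible:

- the set of all curves, for every $\nu$;
- the constant curves, if $\nu$ is stationary;
- the polynomial class with parameters $(2^\beta c,\beta)$, if $\gamma_i(k)\le ck^{-\beta}$ for all $i,k$;
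- the class $\{g:\sum_k\gamma_g(k)^p\le4V\}$ with $p>0$, if $\sum_k\gamma_i(k)^p\le V$ for all $i$.

## 3 Estimators

**Level and Slope Estimators.** Suppose arm $i$ has at least $16q$ pulls. Let $A_1,A_2,A_3$ be its mean rewards over the pulls in $(13q,14q]$, $(14q,15q]$ and $(15q,16q]$. Define
$$L_i(q)=A_3,\qquad S_i(q)=(A_2-A_1)/q.$$

**Lemma 3.1.** Fix $i$, $q$ and $\rho>0$. Except with probability $6e^{-\rho^2/(2\sigma^2)}$, if arm $i$ reaches $16q$ pulls, then each of the three means is within $\rho q^{-1/2}$ of its noiseless value. In that case,
$$\mu_i(15q)-\rho q^{-1/2}\le L_i(q)\le\mu_i(16q)+\rho q^{-1/2},$$
$$\gamma_i(15q)-2\rho q^{-3/2}\le S_i(q)\le\gamma_i(13q)+2\rho q^{-3/2}.$$

**Valley Norm.** Sharp constants require a finer tool. Call $w\in\mathbb R^n$ a *valley* if it is first non-increasing and then non-decreasing. Set $|x|_0=0$ and
$$|x|_n=\sup\Big\{\Big|\sum_{k\le n}w(k)x(k)\Big|:\ w\text{ a valley},\ \|w\|_n\le1\Big\}.$$
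For deciding how high a curve ends, this norm retains the full Euclidean signal. The noise, however, has valley norm of order $\sigma\sqrt{\log n}$ instead of $\sigma\sqrt n$.

**Lemma 3.2.** For all $\mu,g\in\mathcal C_\Gamma$ and $n\le T$, there are $g^-,g^+\in\mathcal C_\Gamma$ with
$$g^-(T)\le g(T)\le g^+(T),\qquad \|g^\pm-\mu\|_n\le|g-\mu|_n.$$

**Lemma 3.3.** For Gaussian noise, let $Z=\max_{a\ne b,\ m,n\le T}(|\xi_a|_m^2+|\xi_b|_n^2)^{1/2}$. Then
$$\mathbb P(Z>\sigma\kappa/2)\le\frac1{KT},\qquad \mathbb P\big(Z>\sigma(z+\kappa/2)\big)\le\delta.$$

## 4 Parameter-Free Algorithm: R-RACE

**Algorithm.** R-RACE compares arms with similar pull counts by their level, and arms with similar slopes by the intercept of their tangent. Let $B\in[64K,T]$ be its budget, with $B=T$ by default. Let $Q$ be the largest power of two not exceeding $B/(64W)$.

An arm is *at checkpoint* $q\in\{1,2,4,\dots,Q\}$ if its pull count lies in $[16q,32q)$. Its current statistics are then $L_i(q)$ and $S_i(q)$. It is *active* while $q<Q$.

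> **Algorithm 1: R-RACE**
>
> 1. Pull every arm $16$ times.
> 2. For $48Q$ rounds, nominate the following arms when they exist, then pull each nominated arm once.
>    - *Level rule.* For each checkpoint $q<Q$, nominate an arm at that checkpoint with the largest $L_i(q)$.
>    - *Tangent rule.* For each $s\in\{1,\frac34,(\frac34)^2,\dots\}$ with $s\ge T^{-3}$, consider the active arms whose current slope estimate lies in $(3s/4,s]$. Nominate one maximizing $L_i(q_i)-16q_is$, where $q_i$ is its checkpoint.
> 3. Among the arms that reached checkpoint $Q$, recommend one maximizing $L_i(Q)$. If there is none, recommend any arm.

A round nominates at most $\min\{K,\ \log_2Q+1+3\log T/\log(4/3)\}\le W$ arms. Hence at most $16K+48QW\le B$ pulls are used.

**Bound on the Error Probability of R-RACE.**

**Theorem 4.1.** Let $\nu$ be an SRB, let $\mathcal F$ be any admissible prior, and let $r\ge1/T$. Put $N=N_{\mathcal F}(\nu,r)$. If $B\ge128WN$, then R-RACE satisfies
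$$e_T\le9K(\log T)\exp\left(-\frac{r^2B}{6\cdot10^5\,\sigma^2WN}\right).\tag{1}$$

The algorithm uses none of $\mathcal F$, $r$ and $\sigma$, so the bound can be optimized over $\mathcal F$ and $r$ for each instance. When $\sigma=0$, it means $e_T=0$. Together with the lower bound of Section 6, it gives our main conclusion.

**Corollary 4.2 (Instance optimality).** There is a universal constant $C$ with the following property. Let $\nu$ be Gaussian with $\sigma\ge1/T$, and let $\delta\le1/T$. Suppose some algorithm is $\delta$-correct on some prior admissible for $\nu$, and on $\nu$ it names $\star$ within $n$ pulls with probability at least $1/2$. If $T\ge CWn$, then R-RACE has $e_T\le\delta$.

The polynomial class illustrates the bound. Write $H_{1,\eta}=\sum_{i\ne\star}\Delta_i^{-\eta}$.

**Corollary 4.3.** Let $\gamma_i(k)\le ck^{-\beta}$ for all $i,k$, with $\beta>1$, and let $\sigma\ge1/T$. There is $C_\beta$, depending only on $\beta$, such that $T\ge C_\beta W\big(K+c^{1/(\beta-1)}H_{1,1/(\beta-1)}\big)$ implies
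$$e_T\le9K(\log T)\exp\left(-\frac{T}{C_\beta\sigma^2WH_{1,2}}\right).$$

For equal gaps, Mussi et al. (2024) leave a factor $K^{1/(\beta-1)}$ between their necessary and sufficient budgets. Corollary 4.3 replaces it with $W$.

**Late Overtaking.** If the optimal arm takes the lead only near time $T$, no short certificate exists, although a well-tuned R-UCBE may still succeed. A variant of R-RACE covers this case too.

**Theorem 4.4.** There is an algorithm R-RACE⁺, depending only on $K$ and $T$, that satisfies (1) with $B=T/6$ whenever $T\ge768WN$ and either of the following holds:

(i) $\mathcal F$, $r$ and $N$ are as in Theorem 4.1.

(ii) $r>0$ and $N=1+\sum_{i\ne\star}n_i$, for positive integers $n_i$ with
$$\mu_i(n_i)+(T-n_i)\gamma_i(n_i)+rTn_i^{-3/2}\le\mu_\star(T).$$

Let $y_i(a)$ be the pull bounds of Mussi et al. (2024) for R-UCBE with parameter $a$. Their definition gives (ii) with $n_i=y_i(a)+1$ and $r=2\sigma\sqrt a$. Thus R-RACE⁺ attains R-UCBE's exponent of order $a$ without tuning, at a factor $O(W)$ in budget.

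## 5 Certifying Algorithm: R-CERT

**Algorithm.** Now let $\Gamma$, $\sigma$ and $\delta$ be known. Put $\rho=\sigma(z+\kappa/2)$. If arm $i$ currently has $m_i$ pulls, write $D_i(g)=|g-X_i|_{m_i}$.

> **Algorithm 2: R-CERT.** Repeat:
>
> 1. Choose a *leader* $a$ maximizing $U_i=\max\{g(T):g\in\mathcal C_\Gamma,\ D_i(g)\le\rho\}$, with $\max\emptyset=-\infty$.
> 2. Call $b\ne a$ a *rival* if some $g,h\in\mathcal C_\Gamma$ satisfy $h(T)\ge g(T)$ and $D_a(g)^2+D_b(h)^2\le\rho^2$.
> 3. If there is no rival, name $a$. Otherwise choose a rival $b$ and pull each of $a,b$ that has fewer than $T$ pulls. If neither can be pulled, give up.

**Bound on the Sample Complexity of R-CERT.**

**Theorem 5.1.** R-CERT is $\delta$-correct on $\mathcal C_\Gamma$. On every Gaussian $\nu$ with curves in $\mathcal C_\Gamma$,
$$\mathbb E\tau\le2N_{\mathcal C_\Gamma}\big(\nu,\sigma(z+\kappa)\big)+1.$$
For each such $\nu$, there is also a $\delta$-correct algorithm that satisfies this bound on $\nu$ without the factor $2$.

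## 6 Lower Bounds

**Instance-Wise Lower Bound.**

**Theorem 6.1.** Let $\nu$ be Gaussian with curves in $\mathcal F$, and consider any algorithm that is $\delta$-correct on $\mathcal F$.

(a) If $z>\kappa$, then $\mathbb E\tau\ge(1-\delta)N_{\mathcal F}(\nu,\sigma(z-\kappa))-1$.

(b) If $z>1$ and the algorithm names $\star$ within $n$ pulls with probability at least $1/2$, then $N_{\mathcal F}(\nu,\sigma(z-1))\le8n$.

Consequently, for every envelope, every instance in its class and $z>\kappa$,
$$(1-\delta)N_{\mathcal C_\Gamma}(\nu,\sigma(z-\kappa))-1\ \le\ \inf_{\delta\text{-correct}}\mathbb E\tau\ \le\ N_{\mathcal C_\Gamma}(\nu,\sigma(z+\kappa))+1.$$
Since $z\sim\sqrt{2\log(1/\delta)}$, the shift $\kappa$ is $o(z)$ when $\log(1/\delta)\gg\log(KT)$.

**The Factor Two.** In stationary bandits, one algorithm attains the instance-wise optimum with factor $1$ as $\delta\to0$ (Garivier and Kaufmann, 2016). For rising arms this is impossible, even with randomization.

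**Theorem 6.2.** Let $K=2$ and $\Gamma\equiv1$. For each $\varepsilon>0$ there is $c>0$ such that the following holds for $T\ge1/c$ and $r\le c\sqrt T$. Every $\delta$-correct algorithm has an instance $\nu$ on which
$$\mathbb E\tau\ge(2-\varepsilon)(1-2\delta)N_{\mathcal C_\Gamma}(\nu,r).$$

For fixed $\sigma$ and $\log(1/\delta)=o(T)$, this covers the radius in Theorem 5.1.

**The Price of Adaptation.**

**Theorem 6.3.** Let $T$ exceed a universal constant, let $64\le K\le T^{1/20}$, and fix any noise level. For every fixed-budget algorithm, there are an envelope $\Gamma$ and an instance $\nu$ with curves in $\mathcal C_\Gamma$ such that
$$e_T\ge\tfrac12\qquad\text{and}\qquad N_{\mathcal C_\Gamma}(\nu,T^{1/10})\le60T/J.$$
This holds in each of two versions:

(i) $J=\min\{K,\lfloor(\log T)/20\rfloor\}$, with $\mathcal C_\Gamma$ admissible for $\nu$;

(ii) $J=K$, with no admissibility requirement.

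With $\sigma=1$, R-CERT certifies these instances in $O(T/J)$ pulls at error level $\exp(-\Omega(T^{1/5}))$. Version (i) therefore shows that the factor $W$ in Theorem 4.1 and Corollary 4.2 is optimal up to a constant. Version (ii) shows that a prior without slack can be worth a factor of order $K$.

## 7 Related Works

The closest work is Mussi et al. (2024), whose problem and windowed estimators are our starting point. Li et al. (2020) treat noiseless curves, and Cella et al. (2021) assume a known parametric form. Blum et al. (2025) combine identification on benign noiseless instances with worst-case approximation. Li (2026) obtains prior-free worst-case competitive ratios for cumulative reward. Baby et al. (2026) study target-time BAI in which sampling starts at the target and moves away from it. None of these characterizes the complexity of each noisy rising instance.

In stationary BAI, the price of not knowing the complexity is of order $\log K$ (Audibert et al., 2010; Carpentier and Locatelli, 2016). Balagopalan et al. (2026) convert a *given* fixed-confidence algorithm into a fixed-budget one at logarithmic cost. Applied here, that conversion would need the prior as an input.

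Several of our techniques have precedents.

- The level rule is an asynchronous form of successive halving (Jamieson and Talwalkar, 2016).
- Advancing every candidate that is best for some value of an unknown constant is the idea behind DIRECT (Jones et al., 1993) and MetaMax (György and Kocsis, 2011).
- The pair selection in R-CERT follows LUCB (Kalyanakrishnan et al., 2012), and its counting argument is a witness-set argument (Bruce et al., 2005).
- Definition 2.1 adapts the characteristic time of Garivier and Kaufmann (2016).
- Locally adaptive inference under shape constraints was developed by Dümbgen (2003) and Cai et al. (2013).
- Hiding one improving arm among arms that stall is the lower-bound device of Blum and Ravichandran (2025).

## 8 A Worked Comparison

We make the motivating example precise. Let $\sigma=0$, let $K$ be even and divide $T$, and put $M=4T/K$. Assume $C\log T\le K\le T/(C\log T)$, where $C$ is large enough given the window parameter of R-SR and R-UCBE. Take:

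- $K/2$ stalling arms with curve $\min\{k,M\}/(32M)$;
- $K/2-1$ constant arms with value $1/2$;
- one optimal arm with curve $15/32+\min\{k,8M\}/(128M)$.

During its first $K/2+1$ phases, R-SR pulls no arm more than $M$ times. The optimal arm stays below $1/2$ and is discarded.

R-UCBE cannot take all stalling arms beyond $M$ pulls, because $KM/2=2T$. One of them therefore keeps an index of at least $K/128$. The optimal arm's index is at most $15/32+K/512$ after initialization. Both algorithms fail with probability one.

Now let $\Gamma$ equal $1$ before $2M$, then $1/(128M)$ before $16M$, and $0$ afterwards. The class $\mathcal C_\Gamma$ is admissible. Lemma 2.2(b), with $n_\star=8M$, all other $n_i=1$ and all $m_i=30$, gives $N_{\mathcal C_\Gamma}(\nu,1/T)\le8M+91K$. By Theorem 4.1, R-RACE succeeds with probability one.

## 9 Discussion and Conclusions

Certificate size governs BAI in rising bandits instance by instance. Not knowing the instance costs a factor $2$. Not knowing the prior, the noise level and the confidence level either costs $\Theta(\min\{K,\log T\})$.

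The sharp constants are proved for Gaussian noise only, and the constants of R-RACE are large and unoptimized. Priors that force a curve to keep growing, such as exact parametric families, are not admissible. Finding which of these still permit adaptation is a natural next question.

## A Proofs and Derivations

We repeatedly use that non-decreasing concave sequences with increments at most $\Gamma$ are closed under pointwise minima and convex combinations.

### A.1 Proofs of Section 2

**Proof of Lemma 2.2.** (a) If $n_i=0$, the pair $(g,h)=(\mu_\star,1)$ violates Definition 2.1. If $n_\star=0$, the pair $(0,\mu_i)$ does.

Put $\omega=r/(4\sqrt{n_i})$ and $\theta=\mu_\star(n_\star)-r/(4\sqrt{n_\star})$. Let $h_0$ start at $\mu_i(1)+\omega$ and have increments
$$\min\{\gamma_i(\min\{j,n_i\})+\omega/n_i,\ \Gamma(j)\}.$$
Then $\omega\le h_0-\mu_i\le2\omega$ on $[n_i]$, and $h_0(T)\ge u_i^\Gamma(n_i,n_i,r/4)$.

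The curves $h=\min\{h_0,1\}$ and $g=\min\{\mu_\star,\max\{\theta,0\}\}$ lie in $\mathcal C_\Gamma$. Their squared distances in Definition 2.1 total at most $r^2/4+r^2/16$. Hence $0\le h(T)<g(T)\le\max\{\theta,0\}\le1$, which forces $h_0(T)=h(T)<\theta$.

(b) Suppose $g,h\in\mathcal C_\Gamma$ are within distance $r$ of $\mu_\star,\mu_i$ on the proposed prefixes. Split the $3m_i$ indices after $n_i$ into three equal blocks. On each block, the means of $h$ and $\mu_i$ differ by at most $rm_i^{-1/2}$.

Comparing the first two blocks and using concavity gives $\gamma_h(j)\le\gamma_i(n_i)+2rm_i^{-3/2}$ for $j\ge n_i+2m_i$. Some $k$ in the third block has $h(k)\le\mu_i(k)+rm_i^{-1/2}$. Moreover,
$$\mu_i(k)\le\mu_i(n_i)+\sum_{j=n_i}^{k-1}\min\{\gamma_i(n_i),\Gamma(j)\}.\tag{2}$$
Therefore $h(T)\le u_i^\Gamma(n_i,m_i,2r)$. A block after $n_\star$ similarly gives $g(T)\ge\mu_\star(n_\star)-rm_\star^{-1/2}$. Thus $h(T)<g(T)$. ∎

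When all $m_i$ equal $m$, the terms containing $r$ in (b) total at most $5rTm^{-3/2}$. It then suffices to check the inequality at $r=0$ with a margin exceeding this amount. We call this the *margin test*.

### A.2 Proofs of Section 3

**Proof of Lemma 3.1.** The indicator that a pull belongs to a given block of arm $i$ is predictable, and at most $q$ pulls belong to it. By the exponential supermartingale bound, the block's noise sum exceeds $\rho\sqrt q$ in absolute value with probability at most $2e^{-\rho^2/(2\sigma^2)}$. Take a union over the three blocks. The noiseless level averages $\mu_i$ over $(15q,16q]$. The noiseless slope averages increments with indices between $13q$ and $15q$. ∎

**Proof of Lemma 3.2.** Assume $n\ge1$ and put $\theta=g(T)$. Let $f$ minimize $\|f-\mu\|_n$ over the compact convex set $\{f\in\mathcal C_\Gamma:f(T)\ge\theta\}$, or over its analogue with $f(T)\le\theta$. Put $w=f-\mu$. Since $g$ is feasible, the projection inequality gives
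$$\|w\|_n^2\le\sum_{k\le n}w(k)\big(g(k)-\mu(k)\big).$$
It suffices to show that $w$ is a valley on $[n]$, because the right side is then at most $\|w\|_n|g-\mu|_n$.

Under the constraint $f(T)\le\theta$, all feasible curves lie below $\theta$. So $f=\min\{\mu,\theta\}$ is a minimizer, and $w$ is non-increasing.

Now consider the constraint $f(T)\ge\theta$. Let $p$ be the first index in $[n]$ with $w(p)>0$, or $p=n+1$ if there is none.

*Step 1: if $p\le n$, then $w$ is non-decreasing from $p$ on.* Let $h$ equal $f$ on $[p]$ and have increments $\max\{\gamma_f,\gamma_\mu\}$ from $p$ on. If $p>1$, then $\gamma_f(p-1)>\gamma_\mu(p-1)$, so $h$ is concave at the junction. Its increments are at most $\Gamma$, and $h\ge\mu$ from $p$ on.

Suppose $w$ decreases somewhere after $p$. Then $h(T)>f(T)$, so for small $\alpha>0$ the curve
$$\tilde f=\min\{f,\ (1-\alpha)h+\alpha\mu\}$$
is feasible. Before $p$, it equals $f$. From $p$ on, the second argument is at least $\mu$, so $|\tilde f-\mu|\le|w|$. At $p$ we have $\tilde f-\mu=(1-\alpha)w$. This contradicts minimality.

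*Step 2: the indices before $p$.* Here $w\le0$. Let $a<p$ be the first index with $w(a)<0$, if there is one. Suppose $\gamma_f(b-1)>\gamma_f(b)$ for some $a<b<p-1$. Adding $\alpha(b-k)_+$ to $f(k)$ preserves feasibility for small $\alpha>0$. The derivative of the squared distance at $\alpha=0$ is $2\sum_{k<b}w(k)(b-k)<0$, a contradiction. Hence $f$ is affine on $[a,p-1]$, and $w$ is convex there.

Thus $w$ consists of zeros, then a non-positive convex stretch, then a positive non-decreasing stretch, any of which may be empty. It is a valley. ∎

**Proof of Lemma 3.3.** Scale to $\sigma=1$. We use two standard facts about a standard Gaussian vector.

1. Its projection onto the cone of monotone sequences in $\mathbb R^m$ (in either fixed direction) has expected squared norm $\sum_{k\le m}1/k$ (Amelunxen et al., 2014).
2. For $1$-Lipschitz $F$ and $t\ge0$, $\mathbb P(F>\mathbb EF+t)\le e^{-t^2/2}$ and $\mathbb P(F>\operatorname{med}F+t)\le1-\Phi(t)$ (Ledoux, 2001).

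Put $\ell=\log(KT)\ge1$. The valleys in $\mathbb R^n$ form a union of $n$ cones, each a product of at most two monotone cones. The supremum of $\langle w,\xi_i\rangle$ over the unit ball of such a cone is the norm of the projection onto it. By fact 1, its mean is at most $\sqrt{2(1+\log T)}\le2\sqrt\ell$.

There are at most $2KT^2$ choices of sign, arm, length and cone. Apply fact 2 with $t=\sqrt{6\ell}$ to each. Except with probability $1/(KT)$, we get $Z\le\sqrt2(2+\sqrt6)\sqrt\ell\le\kappa/2$.

In particular, $\operatorname{med}Z\le\kappa/2$. Since $Z$ is $1$-Lipschitz in the whole noise array, fact 2 gives the second claim. ∎

### A.3 Proofs of Section 4

**Proof of Theorem 4.1.** Since $N\le T/256$, there is a certificate $(n_i)$ of size $N$ with all entries below $T$. They are positive by Lemma 2.2(a). Also $Q>B/(128W)\ge N$. Define
$$\Lambda=\frac QN,\qquad\rho=\frac{r\sqrt\Lambda}{48},\qquad\omega_i=\frac r{4\sqrt{n_i}},\qquad\bar\gamma_i=\gamma_i(n_i)+\frac{\omega_i}{n_i},\qquad\theta=\mu_\star(n_\star)-\omega_\star.$$
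Assume the conclusion of Lemma 3.1 for all arms and checkpoints. This fails with probability at most $6K(1+\log_2Q)e^{-\rho^2/(2\sigma^2)}$, which is at most the right side of (1). We show that $\star$ is then recommended.

*Step 1: removing the prior.* Lemma 2.2(a) with envelope $\Gamma_i$, together with (2), gives for $i\ne\star$ and $n_i\le k\le T$
$$\mu_i(k)+\omega_i+\sum_{j=k}^{T-1}\min\{\bar\gamma_i,\Gamma_i(j)\}<\theta.\tag{3}$$
Suppose $\gamma_\star(m)\le2\bar\gamma_i$. For $m\le l<n_\star$, the terms $j=2l-1$ and $j=2l$ are each at least $\gamma_\star(l)/2$, and $2l<T$. So the terms with $j\ge2m-1$ sum to at least $\mu_\star(n_\star)-\mu_\star(m)$. This is trivially true when $m\ge n_\star$ as well. In words, the prior allows arm $i$ to replay the remaining progress of $\star$ at half speed.

Consequently, if $n_i\le k\le2m-1\le T$ and $\gamma_\star(m)\le2\bar\gamma_i$, then
$$\mu_i(k)+\omega_i+\sum_{j=k}^{2m-2}\min\{\bar\gamma_i,\Gamma_i(j)\}<\mu_\star(m).\tag{4}$$
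Every use of (4) below has $2m\le30Q\le T$.

*Step 2: settled arms.* Call $i\ne\star$ *settled* if its checkpoint $q'$ satisfies $q'\ge\Lambda n_i$. Then $n_i\le q'$ and $\omega_i\ge12\rho/\sqrt{q'}$, so
$$L_i\le\mu_i(16q')+\omega_i-11\rho/\sqrt{q'},\qquad S_i\le\bar\gamma_i,\qquad\bar\gamma_i\ge12\rho\,(q')^{-3/2}.\tag{5}$$

*Step 3: while $\star$ is active, each round pulls $\star$ or an unsettled suboptimal arm.* Let $\star$ be at checkpoint $q$, and put $\epsilon=\rho q^{-3/2}$.

*Case A: $S_\star\le20\epsilon$.* Let $i$ be settled and at checkpoint $q$. Then $\gamma_\star(15q)\le22\epsilon\le2\bar\gamma_i$. By (5) and by (4) with $k=16q$ and $m=15q$,
$$L_i<\mu_\star(15q)-11\rho/\sqrt q<L_\star.$$
The level rule for $q$ therefore nominates $\star$ or an unsettled arm.

*Case B: $S_\star>20\epsilon$.* Since $\rho\ge1/(48T)$ and $q\le T/16$, we have $S_\star>T^{-3}$. Also $0.9S_\star\le\gamma_\star(13q)\le1/13$. Hence $S_\star\in(3s/4,s]$ for some grid value $s$, and $\epsilon<s/20$. Lemma 3.1 gives
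$$\gamma_\star(13q)\ge0.65s,\qquad\gamma_\star(15q)\le1.1s,\qquad\mu_\star(15q)\le L_\star+0.05sq.$$
Let $i$ be a settled arm at checkpoint $q'$ with $S_i\in(3s/4,s]$. By (5), $\bar\gamma_i>0.75s$. So $\gamma_\star(m)\le2\bar\gamma_i$ for all $m\ge15q$, and $\min\{\bar\gamma_i,\Gamma_i(j)\}\ge0.65s$ for $j\le26q$.

If $q'\le q$, apply (4) with $k=16q'$ and $m=15q$:
$$L_i+0.65s(26q-16q')<L_\star+0.05sq.$$
Since $0.65\cdot26=16.9$, this implies $L_i-16q's<L_\star-16qs$.

If $q'\ge2q$, apply (4) with $k=16q'$ and $m=9q'$:
$$L_i<\mu_\star(9q')\le L_\star+0.05sq+1.1s(9q'-15q)\le L_\star+16s(q'-q).$$
Again $L_i-16q's<L_\star-16qs$. The tangent rule for $s$ therefore nominates $\star$ or an unsettled arm.

*Step 4: counting.* Arm $i$ is pulled fewer than $32\Lambda n_i$ times while unsettled, for a total below $32Q$. Arm $\star$ needs fewer than $16Q$ further pulls. By Step 3, it reaches checkpoint $Q$ within $48Q$ rounds.

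Any suboptimal arm at checkpoint $Q$ is settled. By (3), (5) and $\omega_\star\ge12\rho/\sqrt Q$,
$$L_i(Q)<\theta\le L_\star(Q)-11\rho/\sqrt Q.\tag{6}$$
Hence $\star$ is recommended. ∎

**Proof of Corollary 4.2.** For large $C$, the condition $\delta\le1/T$ gives $z\ge2$ and $(z-1)^2\ge c_0\log(1/\delta)$, with $c_0>0$ universal. Take $r=\sigma(z-1)\ge1/T$. Theorem 6.1(b) gives $N\le8n$, so Theorem 4.1 applies. Since $K\le N$, the prefactor in (1) is at most $T^2\le\delta^{-2}$. For large $C$, the exponential is at most $\delta^3$. ∎

**Proof of Corollary 4.3.** The class with $\Gamma(k)=2^\beta ck^{-\beta}$ is admissible, and $\sum_{j\ge m}\Gamma(j)=O_\beta(cm^{1-\beta})$. Set $\Delta_\star=\min_{i\neq\star}\Delta_i$ and
$$n_i=m_i=\big\lceil C'_\beta\big((c/\Delta_i)^{1/(\beta-1)}+r^2/\Delta_i^2\big)\big\rceil.$$
For large $C'_\beta$, the left side of Lemma 2.2(b) is at most $\mu_i(T)+\Delta_i/3$. The right side is at least $\mu_\star(T)-\Delta_\star/3$. Therefore
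$$N\le C''_\beta\big(K+c^{1/(\beta-1)}H_{1,1/(\beta-1)}+r^2H_{1,2}\big),$$
provided this quantity is at most $T$.

Choose $r^2=T/(256C''_\beta WH_{1,2})$. For large $C_\beta$, the quantity is then at most $T/(128W)$. If $r\ge1/T$, apply Theorem 4.1. Otherwise $r<\sigma$, and the claimed bound exceeds one. ∎

**Proof of Theorem 4.4.** Let $\bar k_q$ be the mean of the integers in $(15q,16q]$, and define
$$O_i(q)=L_i(q)+\max\{S_i(q),0\}\,(T-\bar k_q).$$
R-RACE⁺ has three stages, and it reuses rewards already observed.

1. Run R-RACE with $B=T/6$, obtaining an arm $a$.
2. Run it again with $B=T/6$, without the tangent rule and with $O$ in place of $L$, obtaining an arm $b$.
3. Bring $b$ to $16q_0$ pulls, where $q_0=\lfloor T/24\rfloor$. Recommend $b$ if $a$ did not reach checkpoint $Q$ in stage 1, or if $O_b(q_0)>O_a(Q)$. Otherwise recommend $a$.

This uses at most $T$ pulls. Define $\Lambda$, $\rho$ and settled arms as before. Assume the conclusion of Lemma 3.1 for all arms at all checkpoints and at $q_0$. The failure probability is still bounded by (1).

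Let $\bar O_i(q)$ be the noiseless value of $O_i(q)$. For $n\le13q$, concavity gives
$$\mu_i(T)\le\bar O_i(q)\le\mu_i(n)+(T-n)\gamma_i(n).$$
Moreover,
$$|O_i(q)-\bar O_i(q)|\le\rho q^{-1/2}+2\rho q^{-3/2}(T-15q)\le2\rho Tq^{-3/2}.$$
Since $T\le25q_0$ and $Q\le q_0/30$, the error at $q_0$ is at most $21\rho/\sqrt{q_0}\le4\rho/\sqrt Q$.

In case (i), the proof of Theorem 4.1 shows that $a=\star$ and that it reaches checkpoint $Q$. Suppose $b\ne\star$. Since $13q_0\ge T/2$, the noiseless slope of $b$ at $q_0$ is at most $\min\{\bar\gamma_b,\Gamma_b(j)\}$ for every $j<T$. So (3) gives $\bar O_b(q_0)<\theta$. By the second inequality in (6), $O_b(q_0)<L_\star(Q)\le O_\star(Q)$, and $\star$ is recommended.

In case (ii), a settled arm at checkpoint $q$ has $rTn_i^{-3/2}\ge48\rho Tq^{-3/2}$. Hence
$$O_i(q)\le\mu_\star(T)-46\rho Tq^{-3/2}<O_\star(q).$$
The counting in Step 4 now gives $b=\star$. Finally, $O_\star(q_0)\ge\mu_\star(T)-4\rho/\sqrt Q$, which exceeds $O_a(Q)$ for any suboptimal $a$ at checkpoint $Q$. ∎

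### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** *Correctness.* Suppose $Z\le\rho$, which has probability at least $1-\delta$. If the leader $a$ is not the unique optimum, some $b\ne a$ has $\mu_b(T)\ge\mu_a(T)$. The true curves show that $b$ is a rival, so $a$ is not named.

*Cost.* Put $r=\sigma(z+\kappa)$. If no $r$-certificate exists, the bounds follow from $\tau\le KT$. Otherwise let $(n_i)$ be a smallest one, of size $N$, and suppose $Z\le\sigma\kappa/2$. We claim that whenever there is a rival, the leader or the chosen rival has $m_i<n_i$.

If $a\ne\star$, then $U_a\ge U_\star\ge\mu_\star(T)$. So some $g\in\mathcal C_\Gamma$ has $g(T)\ge\mu_\star(T)$ and $|g-\mu_a|_{m_a}\le\rho+Z\le r$. Take $g^+$ from Lemma 3.2. The pair $(\mu_\star,g^+)$ would violate Definition 2.1 if $m_a\ge n_a$.

If $a=\star$, let $g,h$ witness that $b$ is a rival. The triangle inequality gives
$$|g-\mu_\star|_{m_\star}^2+|h-\mu_b|_{m_b}^2\le(\rho+Z)^2\le r^2.$$
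The pair $(g^-,h^+)$ from Lemma 3.2 would violate Definition 2.1 if both $m_\star\ge n_\star$ and $m_b\ge n_b$. This proves the claim.

Thus the algorithm does not give up, and each round with a rival increases $\sum_i\min\{m_i,n_i\}$ using at most two pulls. Hence $\tau\le2N$. The complementary event contributes at most $1$ to $\mathbb E\tau$, by Lemma 3.3.

For the last statement, first play the fixed allocation $(n_i)$ and then run R-CERT. Correctness is unchanged. On $\nu$, when $Z\le\sigma\kappa/2$, the claim shows that the algorithm then stops immediately. ∎

### A.5 Proofs of Section 6

**Proof of Theorem 6.1.** Call a triple $(i,m,m')$ with $i\ne\star$ *$r$-deficient* if some $g,h\in\mathcal F$ satisfy
$$h(T)\ge g(T),\qquad\|g-\mu_\star\|_m^2+\|h-\mu_i\|_{m'}^2\le r^2.$$
Let $E$ be the event that the algorithm names $\star$ after at most $m$ pulls of $\star$ and at most $m'$ pulls of $i$. It is determined by these two reward prefixes, the other arms' rewards and the algorithm's random seed.

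Replacing $(\mu_\star,\mu_i)$ by $(g,h)$ shifts the mean of these Gaussian observations by a vector of norm at most $r$. After the replacement, $E$ has probability at most $\delta=\Phi(-z)$. The Neyman–Pearson lemma gives
$$\mathbb P_\nu(E)\le\Phi(r/\sigma-z).\tag{7}$$

(a) Take $r=\sigma(z-\kappa)$ and $N=N_{\mathcal F}(\nu,r)$. If $\tau<N$, then an arm is named and the final allocation contains a deficient triple. A union bound gives
$$\mathbb P_\nu(\tau<N)\le\delta+K(T+1)^2\Phi(-\kappa)\le\delta+\frac1{KT}.$$
Since $N\le KT$, the claim follows.

(b) Let $V_i$ count the pulls of arm $i$ among the first $n$ pulls, and put $n_i=\min\{T,\lfloor8\mathbb EV_i\rfloor\}$. Markov's inequality gives $\mathbb P(V_i>n_i)\le1/8$. So the event $E$ for the triple $(i,n_\star,n_i)$ has probability at least $1/4>\Phi(-1)$. By (7), no such triple is $\sigma(z-1)$-deficient. Hence $(n_i)$ is a certificate of size at most $8n$. ∎

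**Proof of Theorem 6.2.** Fix a large integer $P$ and put $v=\lfloor T/(8P)\rfloor$. The base instance is
$$f_1(k)=\frac k{2T},\qquad f_2(k)=\frac12-\frac14e^{-k/v}.$$
For $l\in[P]$, define two modifications. Arm $2$ is optimal in both.

- In $\nu_{1,l}$, arm $1$ is constant from pull $lv$ on.
- In $\nu_{2,l}$, arm $2$ follows its tangent at $lv$ from pull $lv$ to pull $(l+2)v$. It then stays at $1/2+e^{-l}/4$.

Apply the margin test with $m=v$, using $(n_1,n_2)=(lv,1)$ for $\nu_{1,l}$ and $(1,(l+2)v)$ for $\nu_{2,l}$. The margin is at least $e^{-P}/4$, which exceeds $5rTv^{-3/2}$ when $c$ is small. Thus $N_{\mathcal C_\Gamma}(\nu_{j,l},r)\le(l+9)v$, and these $2P$ complexities sum to at most $vP(P+19)$.

Arm $1$ is optimal in the base instance, but freezing it after $2Pv\le T/4$ pulls makes arm $2$ optimal. Hence, with probability at least $1-2\delta$, the base run names no arm within $2Pv$ pulls.

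On this event, let $t_{j,l}$ be the time of the $lv$-th pull of arm $j$ in the base run, capped at $2Pv$. Couple all runs through the same noise and seed. The run on $\nu_{j,l}$ agrees with the base run until $t_{j,l}$, so it costs at least $t_{j,l}$.

By time $t$, at most $t/v$ of these $2P$ milestones have been reached. The $k$-th smallest $t_{j,l}$ is therefore at least $kv$, and
$$\sum_{j,l}\mathbb E_{\nu_{j,l}}\tau\ge(1-2\delta)\,vP(2P+1).$$
Some instance thus has ratio at least $(1-2\delta)(2P+1)/(P+19)$. Take $P$ large in terms of $\varepsilon$. ∎

**Proof of Theorem 6.3.** For large $T$ we have $J\ge64$. Put $M=\lceil4T/J\rceil\le T/15$. For $j\in[J]$, choose
$$\text{(i)}\quad\lambda=2,\ d_j=8^{-j};\qquad\qquad\text{(ii)}\quad\lambda=1,\ d_j=(1+j/K)/8.$$
Let $s_j=d_j/(4M)$. In the base instance, arm $j\le J$ has curve $1/2-d_j+s_j\min\{k,M\}$, and any other arm is identically zero. The instance $\nu_j$ differs only in that arm $j$ keeps rising until pull $8M$. It reaches $1/2+d_j$ and is optimal.

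*Error.* In the base run, at most $J/4$ arms receive more than $M$ pulls, and one arm is recommended. So for some $j$, the probability that either happens to arm $j$ is at most $1/4+1/J\le1/2$. When neither happens, the coupled run on $\nu_j$ is identical and errs.

*Certificate.* Let $\Gamma(k)$ equal $1$ for $k<\lambda M$, then $s_j$ for $\lambda M\le k<8\lambda M$, and $0$ afterwards. The class $\mathcal C_\Gamma$ contains the curves of $\nu_j$, and it is admissible when $\lambda=2$.

Take $n_j=8M$, all other $n_i=1$, and $m=\lfloor M/K\rfloor\ge T^{9/10}$. At $r=0$, the zero arms extrapolate to $0$. Any other arm $i\ne j$ extrapolates to at most
$$\frac12-\Big(1-\frac\lambda4\Big)d_i+\frac{7\lambda}4\min\{d_i,d_j\}.$$
This is below $1/2+d_j$ by at least $5d_j/8$ in version (i), and by at least $3/(32K)$ in version (ii). For large $T$, both margins exceed $T^{-1/8}$.

With $r=T^{1/10}$ we have $5rTm^{-3/2}\le5T^{-1/4}$, so the margin test succeeds. The resulting certificate has size at most $8M+K+3Km\le12M\le60T/J$. ∎
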